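# The Last Agent Running: Contingent Commitments Break Additive Corrigibility

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the multi-agent off-switch game, corrigibility is known to compose when utilities are additive. Any number of agents with Gaussian beliefs $\mathcal N(\mu,\sigma^2)$ defer to a softmax human with irrationality $\beta$, provided $|\mu|\le\sigma^2/(2\beta)$. We show that almost none of this guarantee remains if an agent can publicly make its deference contingent on which other agents stay on, for example by refusing to be the last one switched off. For $n$ agents with additive utilities and i.i.d. Gaussian beliefs, the range of $\mu$ in which universal waiting is an equilibrium shrinks exponentially in $n$. We determine the exact rate and leading constant. When $\sigma\le\beta$, the same threshold holds against coalitions of every size. For fixed $\mu\neq0$, the largest gain available to $k$ agents is $\Theta(\sqrt{kn})$. For general i.i.d. beliefs with finite mean, one linear equation characterizes when waiting remains an equilibrium at every group size.

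## KEYWORDS

Corrigibility, Off-switch game, Commitment, Multi-agent systems, Delegation

## 1 INTRODUCTION

A human who supervises several AI agents holds several off-switches, and needs each to work whatever the position of the others. Whether agents will leave such control in human hands is the problem of *corrigibility* [15].

The off-switch game of Hadfield-Menell et al. [9] explains why an agent might do so: if it is unsure whether its action is useful, the human's decision carries information. Agrawal, Ebadian, and Hammond [1] extend the game to groups. They find that interactions between actions can destroy corrigibility, but that additive utilities preserve it for any number of agents.

However, the agents in that result have only three strategies: act, wait, or switch off. A deployed agent can often detect whether its peers are running, and can tie its own switch to theirs. A failover rule such as "accept shutdown unless no other agent is running" does exactly this. Agrawal et al. leave open whether binding commitments help or harm. Does their guarantee for additive utilities survive such commitments?

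In this paper, we show that it does not, and we measure what is left. Our agents share the human's utility function, hold identical beliefs, and take actions whose utilities are independent and additive. Even so, with any Gaussian belief of positive mean, each member of a large enough group strictly prefers to remove the human's option of switching everything off.

### 1.1 Related Work

Soares et al. [15] introduced corrigibility, and Hadfield-Menell et al. [9] related it to uncertainty and human rationality. Later work shows that a single agent may stop deferring when the human errs [14] or when the agent has private information [8].

Dable-Heath et al. [4] study corrigibility in two-agent Bayesian games. The closest work, and the strongest composition theorem we know of, is [1]. We use its model and its Gaussian threshold. Its counterexamples all require non-additive utilities, and neither paper analyzes contingent commitments. Other recent work studies how misalignment spreads through learning in teams [2], and discusses experiments in which the presence of a peer increases a language model's resistance to shutdown [6].

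Restricting an informed party's options is the subject of delegation theory [10]. Linking independent decisions through quotas is known to help when that party's preferences differ from the designer's [7, 11]. Here all preferences agree, and the motive for linking is the human's noise. Conditional commitments in general games are studied by Kalai et al. [12].

Our proofs borrow two ideas. Applying $t^2\ge|t|$ to integer sums over subsets is the argument behind hypermetric inequalities [5]. Applying Pinsker's inequality to a conditioned product measure goes back to Marton [13].

### 1.2 Our Contributions

We review the additive game in Section 2 and add commitments in Section 3. Section 4 gives an exact formula for the value of any commitment, and Section 5 gives a two-agent example. Section 6 proves three results for i.i.d. beliefs and a softmax human.

- Waiting is stable at every group size if and only if the belief satisfies one linear equation (Theorem 1). For Gaussians, the equation is $\mu=0$.
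- Against unilateral commitments, the Gaussian threshold $\sigma^2/(2\beta)$ is multiplied by $(R+o(1))\rho^{n-1}$, for explicit constants $R,\rho\in(0,1)$ (Theorem 2). If $\sigma\le\beta$, coalitions of any size do asymptotically no better (Corollary 1).
- For a fixed Gaussian belief with $\mu\ne0$, a coalition of $k$ agents can gain $\Theta(\sqrt{kn})$ (Theorem 3). Even one agent's incentive to defect is unbounded.

## 2 THE ADDITIVE OFF-SWITCH GAME

**Game Structure.** There are agents $\mathbf A_1,\dots,\mathbf A_n$ and a human $\mathbf H$. An *outcome* is a vector $x\in\{0,1\}^n$, where $x_j=1$ means that $\mathbf A_j$ runs. Everyone receives $\langle u,x\rangle=\sum_j u_jx_j$. The human knows $u$. The agents believe that the $u_j$ are independent draws from a distribution $B$ with finite mean.

**The Human's Policy.** The agents' strategies leave $\mathbf H$ a nonempty *menu* $M\subseteq\{0,1\}^n$. She picks $x\in M$ with probability proportional to $e^{\langle u,x\rangle/\beta}$, where $\beta>0$. Let $V(M)$ be the resulting expected utility. For a single action, she approves with probability $\pi(u)=1/(1+e^{-u/\beta})$.

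In [1], `act` fixes $x_j=1$, `off` fixes $x_j=0$, and `wait` leaves $x_j$ free. Every menu is therefore a subcube, and its value is a sum of single-agent values [1, Lemma 2 and Corollary 1]. Hence waiting is dominant whenever each agent is *individually corrigible*, meaning that $\mathbb E[u\pi(u)]\ge\max\{\mathbb Eu,0\}$. For $B=\mathcal N(\mu,\sigma^2)$, individual corrigibility is equivalent to $|\mu|\le\sigma^2/(2\beta)$ [1, Theorem 1].

## 3 THE OFF-SWITCH GAME WITH COMMITMENTS

We keep the utilities and the human's policy, and enlarge only the strategy sets.

**Model Setup.** A *contingent commitment* of $\mathbf A_i$ assigns `act`, `wait`, or `off` to each state $x_{-i}$ of the other agents. The human sees the commitment and chooses among the outcomes consistent with it.

More generally, a coalition $K\subseteq[n]$ assigns a nonempty set of permitted states $x_K$ to each $x_{-K}$. When the other agents wait, the menus *available to $K$* are exactly those in which every $x_{-K}$ has a completion. In particular, the human can still set the outsiders' switches as she likes.

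**Definition 1 (Stability).** *The **gain** of a menu is $G(M)=V(M)-V(\{0,1\}^n)$. Let $G_k$ be the largest gain available to a coalition of at most $k$ agents. The group is **$k$-stable** if $G_k=0$.*

Thus 1-stability says that universal waiting is a Nash equilibrium, which is the first requirement of group corrigibility [1, Definition 2]. This does not depend on how conflicting commitments would be resolved.

**The Last-Agent Rule.** Under this commitment, an agent acts if all the others are off, and waits otherwise. The resulting menu is $\{0,1\}^n\setminus\{\mathbf 0\}$.

**Normalization and Symmetry.** In the lemmas and proofs we measure utility in units of $\beta$, so that $\beta=1$. Replacing $(u,x)$ by $(-u,\mathbf 1-x)$ shifts the utility of every outcome equally. Negating the belief therefore leaves each $G_k$ unchanged.

## 4 THE ANALYTICAL FRAMEWORK

We now express the gain of a menu through its effect on each switch. The lemmas of this section are proved in Appendix A.

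**The Tilt of a Switch.** Put $p_j=\pi(u_j)$ and $m_j=2p_j-1=\tanh(u_j/2)$. We drop the index for a generic coordinate. On the full menu, the human's choice has the product law $P_u$ with $P_u(x_j=1)=p_j$. On $M$, it has law $P_u(\cdot\mid M)$.

Let $Z=P_u(M)$, a multilinear polynomial in $p_1,\dots,p_n$, and define
$$
Z_j=Z\big|_{p_j=1/2},\qquad w_j=Z\big|_{p_j=1}-Z\big|_{p_j=0},\qquad \tau_j=\frac{w_j}{2Z_j}\in[-1,1].
$$
These quantities do not depend on $u_j$, and
$$
Z=Z_j(1+\tau_jm_j).\tag{1}
$$
The *tilt* $\tau_j$ measures how strongly the menu pushes the human toward running $\mathbf A_j$.

**Lemma 1 (Gain Formula).** *Let*
$$
a=\tfrac12\,\mathbb E[u(1-m^2)],\qquad b(\tau)=\tfrac12\,\mathbb E\!\left[\frac{um(1-m^2)}{1+\tau m}\right].
$$
*Then $0\le b(\tau)\le\mathbb E|u|$ on $[-1,1]$, and every menu satisfies*
$$
G(M)=\mathbb E\langle u,\nabla_u\ln Z\rangle=\sum_{j=1}^n\mathbb E\big[a\tau_j-b(\tau_j)\tau_j^2\big].
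$$
*Moreover, $|\partial\ln Z/\partial u_j|\le|\tau_j|$.*

A tilt thus has a linear benefit and a quadratic cost. If agents could create arbitrarily small constant tilts, they would gain whenever $a\neq0$. They are limited by the fact that each outcome is either in the menu or out of it. The next lemma quantifies this limit.

**Lemma 2 (Integrality Inequality).** *Let $c=\mathbb E[p(1-p)]$ and $q=\min\{\mathbb Ep,1-\mathbb Ep\}$. Suppose $q\ge2c$, and put $\lambda=1-c/q$. If $w$ is a multilinear polynomial with integer values on $\{0,1\}^d$, then*
$$
\mathbb E\big[w(p_1,\dots,p_d)^2\big]\ \ge\ \lambda^d\,\big|\mathbb E\,w(p_1,\dots,p_d)\big|.
$$

**Gaussian Beliefs.** For the rest of this section, let $B=\mathcal N(\mu,\sigma^2)$. Write $\mathbb E_0$ for expectation when $\mu=0$.

**Lemma 3 (Cost of Conditioning).** *The function $Y=-\ln Z$ satisfies $\|\nabla_uY\|^2\le Y/2$. If $M$ is available to a coalition of at most $k$ agents, then*
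$$
\mathbb EY\le k\left(\ln2+\frac{|\mu|}2+\frac{\mu^2+\sigma^2}8\right).
$$

**Lemma 4 (Gaussian Coefficients).** *The coefficient $a$ has the sign of $\mu$. Put*
$$
a_0=\frac{\mathbb E_0[u^2(1-m^2)]}{2\sigma^2},\qquad b_0=\tfrac12\,\mathbb E_0[um(1-m^2)].
$$
*For $0\le\mu\le\sigma^2/2$ and $|\tau|\le1$, with constants depending only on $\sigma$,*
$$
a_0\mu\, e^{-\mu^2/(2\sigma^2)}\le a\le a_0\mu+O(\mu^3),\qquad b_0-O(\mu)\le b(\tau)\le b_0+O(\mu+\tau^2).
$$

We also use two standard facts about a function $g$ of independent $\mathcal N(\mu,\sigma^2)$ variables [3, Chapters 3 and 10]. Here $\Phi$ is the standard normal distribution function.

- *Poincaré inequality.* If $g$ is smooth and Lipschitz, then $\operatorname{Var}g\le\sigma^2\,\mathbb E\|\nabla g\|^2$.
- *Isoperimetric inequality.* If $g$ is $L$-Lipschitz and $\Pr[g\le s]\le\Phi(-r)$ with $r\ge0$, then for all $t\ge0$,
$$
\Pr[g\le s-t]\le\Phi\big(-r-t/(\sigma L)\big)\le\Phi(-r)\,e^{-rt/(\sigma L)}.
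$$

## 5 EXAMPLE: TWO TRADING AGENTS

A manager oversees two agents that trade in unrelated markets.

**Utilities and Beliefs.** Each agent's trade earns $+1$ with probability $3/5$ and $-1$ otherwise, independently. Profits add. The manager has $\beta=1/\ln2$, so she gives an outcome with profit $t$ the weight $2^t$.

**The Original Game.** An agent on its own expects $4/15$ from waiting, $3/15$ from acting, and $0$ from switching off. Waiting is therefore strictly dominant in the game of [1].

**The Effect of a Commitment.** Suppose that $\mathbf A_1$ adopts the last-agent rule while $\mathbf A_2$ waits. The expected profits are as follows.

| Utilities | Probability | Both wait | Last-agent rule |
|---|---|---|---|
| Both $+1$ | $9/25$ | $4/3$ | $3/2$ |
| One of each | $12/25$ | $1/3$ | $3/7$ |
| Both $-1$ | $4/25$ | $-2/3$ | $-6/5$ |
| Overall | | $8/15\approx0.533$ | $969/1750\approx0.554$ |

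The group is not 1-stable. The manager sometimes stops all trading by mistake, and $\mathbf A_1$ judges that preventing this is worth the cost. The manager then cannot stop both agents, even when both trades are bad.

## 6 MAIN RESULTS: HOW MUCH CORRIGIBILITY SURVIVES?

### 6.1 General Beliefs: When Corrigibility Composes

We first identify the beliefs for which the additive guarantee extends to commitments.

**Theorem 1 (Composition under Commitments).** *Let the utilities be i.i.d. with finite mean.*

1. *If $\mathbb E[u\,\pi(u)(1-\pi(u))]=0$, the group is $n$-stable for every $n$.*
2. *Otherwise, the group fails to be 1-stable for all sufficiently large $n$. If the expectation is positive, the last-agent rule is a profitable deviation.*

*A Gaussian belief satisfies the equation in (1) if and only if $\mu=0$.*

*Proof.* The expectation equals $a/2$. If $a=0$, Lemma 1 gives $G(M)\le0$ for every menu.

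Otherwise, assume by symmetry that $a>0$. Under the last-agent rule, $Z=1-\prod_l(1-p_l)$. Writing $z_j=\prod_{l\ne j}(1-p_l)$, we have
$$
\tau_j=\frac{z_j}{2-z_j},\qquad \frac{z_j}2\le\tau_j\le z_j,\qquad\tau_j^2\le\frac{z_j^2}4+z_j^3.\tag{2}
$$
The last bound uses $(1-z/2)^{-2}\le1+3z$ on $[0,1]$, which holds by convexity.

Let $\alpha_t=\mathbb E[(1-p)^t]$, so that $\mathbb Ez_j^t=\alpha_t^{n-1}$ and $\alpha_1>\alpha_2>\alpha_3$. Lemma 1 gives
$$
G(M)/n\ge\tfrac a2\,\alpha_1^{n-1}-\mathbb E|u|\cdot\alpha_2^{n-1},
$$
which is positive for large $n$. The Gaussian statement follows from Lemma 4. □

### 6.2 Gaussian Beliefs: The Exact Threshold

We next find how small $\mu$ must be for a given group size. Let $v\sim\mathcal N(0,\sigma^2/\beta^2)$ and $m=\tanh(v/2)$, and define
$$
\rho=\frac{1+\mathbb E[m^2]}2,\qquad R=\frac{\mathbb E[vm(1-m^2)]}{\mathbb E[v^2(1-m^2)]},\qquad \mu_n=\frac{\sigma^2}{2\beta}\,R\,\rho^{\,n-1}.
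$$
The rate $\rho\in(1/2,1)$ is the probability that the human gives the same answer when asked twice, independently, about one action drawn from $\mathcal N(0,\sigma^2)$. For the values $\sigma=\beta=1$ used in [1], the threshold $0.5$ is replaced by $\mu_n\approx0.216\cdot0.587^{\,n-1}$. Also put
$$
\gamma=\frac{\sigma^2}{2\beta^2}\left(\ln2+\frac{\sigma^2}{8\beta^2}\right).
$$

**Theorem 2 (Gaussian Commitment Threshold).** *Fix $\sigma,\beta>0$ and $\varepsilon\in(0,1)$. For all sufficiently large $n$, the following hold for every $\mu$ and every $1\le k\le n$, with i.i.d. beliefs $\mathcal N(\mu,\sigma^2)$.*

1. *If $|\mu|\ge(1+\varepsilon)\mu_n$, the group is not 1-stable.*
2. *If $|\mu|\le(1-\varepsilon)\mu_n$ and $|\mu|\le\beta e^{-\gamma k}$, the group is $k$-stable.*

Part (1) refines our analysis of the last-agent rule. Part (2) must exclude every other commitment, and one agent alone has $3^{2^{n-1}}$ of them. We show that a profitable menu would have very small tilts. This forces $Z_j$ to be nearly constant, so $\tau_j$ is nearly proportional to $w_j$. Lemma 2 then shows that the cost of the tilts exceeds their benefit.

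*Proof.* Take $\beta=1$. By symmetry and Theorem 1, we may assume $\mu>0$. All asymptotic estimates are uniform in $\mu$, $k$, the menu, and the index $j$.

**Part 1.** If $\mu>\sigma^2/2$, acting unconditionally is already profitable (Section 2). So let $\mu\le\sigma^2/2$. On this compact range, $\alpha_2/\alpha_1$ and $\alpha_3/\alpha_2$ are at most some $\theta<1$.

By (2) and Lemmas 1 and 4, the last-agent rule satisfies
$$
G(M)/n\ge\tfrac a2\,\alpha_1^{n-1}-\tfrac14\big(b_0+O(\mu)\big)\alpha_2^{n-1}-O(\alpha_3^{n-1}).
$$
It is therefore profitable whenever
$$
a>\tfrac12\big(b_0+O(\mu+\theta^{n-1})\big)(\alpha_2/\alpha_1)^{n-1}.\tag{3}
$$
If $\mu\ge n^{-2}$, then $a=\Omega(n^{-2})$ while the right side is $O(\theta^{n-1})$, so (3) holds.

If $\mu<n^{-2}$, we use $\alpha_2/\alpha_1=\rho+O(\mu)$ and the identity
$$
a_0\mu_n=\tfrac12b_0\rho^{n-1}.\tag{4}
$$
The right side of (3) is then $(1+o(1))a_0\mu_n$, and the left side is $(1+o(1))a_0\mu$. Thus (3) holds when $\mu\ge(1+\varepsilon)\mu_n$.

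**Part 2.** Suppose that a menu available to at most $k$ agents has positive gain. Put
$$
S=\sum_j\mathbb E\tau_j,\qquad N=\sum_j\mathbb E\tau_j^2.
$$
Lemmas 1 and 4 give $N>0$ and $S\ge(1-o(1))\,b_0N/(a_0\mu)$. Combining this with (4), and separately with $S^2\le nN$, yields
$$
S\ge\frac{2-o(1)}{1-\varepsilon}\,\rho^{-(n-1)}N,\qquad N=O(n\mu^2).\tag{5}
$$
We will contradict the first inequality.

*Step 1: The denominators have small variance.* Let $Y_j=-\ln Z_j$ and $y_j=\mathbb EY_j$. The menu is not the full cube, so $Y$, $Y_j$, and $y_j$ are positive.

The Poincaré inequality and Lemma 1 give $\operatorname{Var}Y\le\sigma^2N$. By (1), convexity, and $1-|m_j|\ge e^{-|u_j|}$,
$$
|Y_j-Y|=|\ln(1+\tau_jm_j)|\le-|\tau_j|\ln(1-|m_j|)\le|\tau_j|\,|u_j|.
$$
Since $\tau_j$ and $u_j$ are independent, $\operatorname{Var}Y_j\le CN$ for a constant $C=C(\sigma)$. With $\delta=Cn^2N$, Chebyshev's inequality gives
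$$
\Pr\big[|Y_j-y_j|\ge1/n\big]\le\delta.\tag{6}
$$

*Step 2: The denominators have light upper tails.* Let $h=\ln(1/\mu)$. Our assumptions on $\mu$ give $h=\Omega(n)$ and $h\ge\gamma k$. By (5), $\delta=O(n^3e^{-2h})$. Hence the number $r>0$ defined by $\Phi(-r)=\delta$ satisfies $r^2\ge(4-o(1))h$.

By (1), $Y_j\le Y+\ln2$. Lemma 3 then gives
$$
y_j\le 2\gamma k/\sigma^2+O(1)\le(2+o(1))h/\sigma^2.
$$
Consequently,
$$
\Lambda_j:=\frac{\sqrt2\,r}{\sigma\sqrt{y_j}}\ge2-o(1)\ge\frac32.
$$

Lemma 3 shows that $\sqrt Y$ is $1/(2\sqrt2)$-Lipschitz. So is $\sqrt{Y_j}$, which is its restriction to $u_j=0$. For $0\le t\le y_j-1/n$, we have
$$
\sqrt{y_j-1/n}-\sqrt{y_j-1/n-t}\ge \frac{t}{2\sqrt{y_j}}.
$$
Write $F_j=e^{y_j}Z_j=e^{y_j-Y_j}$. Isoperimetry and (6) now give
$$
\Pr\big[F_j\ge e^{1/n+t}\big]\le\delta e^{-\Lambda_jt}.
$$
This holds for all $t\ge0$, since the event is empty when $t>y_j-1/n$. Integrating the tail, we obtain for $t\geq 0$
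$$
\mathbb E\big[F_j\,\mathbf 1\{F_j\ge e^{1/n+t}\}\big]\le\frac{e^{1/n}\Lambda_j}{\Lambda_j-1}\,\delta e^{-(\Lambda_j-1)t}\le9\delta e^{-\Lambda_jt/3}.\tag{7}
$$

*Step 3: Replacing $\tau_j$ by $\tau_jF_j$.* We bound $\mathbb E|\tau_j(1-F_j)|$. On the event $|\ln F_j|<1/n$, we have $|1-F_j|\le2|Y_j-y_j|$. By Cauchy–Schwarz, this event contributes at most $2\sqrt C\,N$. By (6), and (7) with $t=0$, its complement contributes at most $10\delta$. Therefore
$$
S\le\sum_j\mathbb E[\tau_jF_j]+O(n^3N).\tag{8}
$$

*Step 4: Applying integrality.* The polynomial $w_j$ takes values in $\{-1,0,1\}$ on $\{0,1\}^{n-1}$. At $\mu=0$, the parameters of Lemma 2 are $q=1/2$, $c=(1-\rho)/2<1/4$, and $\lambda=\rho$. The lemma therefore applies for large $n$, with $\lambda=\rho+O(\mu)$. Since $\tau_jF_j=e^{y_j}w_j/2$ and $w_j=2\tau_jZ_j$,
$$
\mathbb E[\tau_jF_j]\le\tfrac12e^{y_j}\lambda^{-(n-1)}\,\mathbb E[w_j^2]=(2+o(1))\,\rho^{-(n-1)}\,\mathbb E[\tau_j^2F_jZ_j].\tag{9}
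$$

Let $\xi=n^{-1/2}$. The event $F_jZ_j\le e^\xi$ contributes at most $e^\xi\,\mathbb E\tau_j^2$ to the last expectation.

For its complement, note that
$$
F_jZ_j=e^{y_j}Z_j^2=e^{-y_j}F_j^2.
$$
Since $Z_j\le1$, the complement is empty unless $y_j>\xi$. In that case, it implies $F_j>e^{y_j/2}\ge e^{1/n+y_j/4}$ for $n\ge16$. Since $\tau_j^2Z_j\le1$, inequality (7) bounds its contribution by $9\delta e^{-\Lambda_jy_j/12}$. Here
$$
\Lambda_jy_j=\sqrt2\,r\sqrt{y_j}/\sigma=\Omega(n^{1/4}),
$$
so this contribution is $o(N/n)$.

Summing over $j$ gives $\sum_j\mathbb E[\tau_j^2F_jZ_j]\le(1+o(1))N$. Together with (8) and (9), this yields
$$
S\le(2+o(1))\,\rho^{-(n-1)}N,
$$
which contradicts (5). □

**Corollary 1 (Coalitions Do No Better).** *Fix $\sigma,\beta,\varepsilon$ as in Theorem 2, and $0<\kappa<\ln(1/\rho)/\gamma$. For large $n$ and $1\le k\le\min\{n,\kappa n\}$, the group is $k$-stable if $|\mu|\le(1-\varepsilon)\mu_n$, and is not $k$-stable if $|\mu|\ge(1+\varepsilon)\mu_n$. This covers $k=1$ for all $\sigma,\beta$, and every $k\le n$ when $\sigma\le\beta$.*

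*Proof.* For large $n$ we have $\mu_n\le\beta e^{-\gamma\kappa n}$, so the second hypothesis of Theorem 2(2) is redundant. If $\sigma\le\beta$, then $|\tanh(v/2)|\le|v|/2$ gives $\rho\le5/8$. Hence $\ln(1/\rho)>0.47$ and $\gamma<0.41$, and we may take $\kappa=1$. □

So when $\sigma\le\beta$, deleting a single outcome is asymptotically the first of all possible restrictions to become profitable.

### 6.3 The Size of the Incentive

The last-agent rule gains little in a large group, because the human rarely chooses the all-off outcome. A rule that depends on a quorum gains much more.

**Theorem 3 (Value of Commitment).** *Fix $\mu\ne0$ and $\sigma,\beta>0$, with i.i.d. beliefs $\mathcal N(\mu,\sigma^2)$. There are constants $c_1,c_2>0$ such that, for all sufficiently large $n$ and all $1\le k\le n$,*
$$
c_1\sqrt{kn}\le G_k\le c_2\sqrt{kn}.
$$

*Proof.* **Upper bound.** By Lemmas 1 and 3 and Cauchy–Schwarz,
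$$
G(M)\le\sqrt{\mathbb E\|u\|^2}\,\sqrt{\mathbb EY/2}=O(\sqrt{kn}).
$$

**Lower bound for one agent.** Assume $\mu>0$, so $a>0$. Choose $T$ so that $T-1$ is a mode of $\mathrm{Bin}(n-2,\mathbb Ep)$. Let $\mathbf A_1$ wait if at least $T$ other agents run, and act otherwise. Then
$$
Z=p_1+(1-p_1)\,P_u\Big(\sum_{l\ne1}x_l\ge T\Big).
$$
For $j\ne1$, put $\zeta_j=P_u\big(\sum_{l\ne1,j}x_l=T-1\big)$, which is independent of $u_1$. We have $w_j=(1-p_1)\zeta_j$ and $p_1\le Z_j\le1$. Therefore
$$
\tfrac12(1-p_1)\zeta_j\le\tau_j\le\tfrac12e^{-u_1}\zeta_j.
$$
Averaged over $u$, the $x_l$ are independent with mean $\mathbb Ep$. The choice of $T$ thus gives $\mathbb E\zeta_j=\Omega(n^{-1/2})$.

To bound $\mathbb E\zeta_j^2$, draw $x$ and $x'$ independently from $P_u$. Averaged over $u$, the pairs $(x_l,x_l')$ are i.i.d. with full support on $\{0,1\}^2$. Their law is therefore a mixture that gives some fixed weight $\eta>0$ to the uniform distribution.

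Condition on which of the $n-2$ relevant pairs come from the uniform component, say $J$ of them, and on the values of the rest. The two sums become independent shifted $\mathrm{Bin}(J,1/2)$ variables. Each has atoms of size at most $(J+1)^{-1/2}$. Since $J\sim\mathrm{Bin}(n-2,\eta)$,
$$
\mathbb E\zeta_j^2\le\mathbb E\frac1{J+1}\le\frac1{\eta(n-1)}.
$$
So $\mathbb E\tau_j=\Omega(n^{-1/2})$ and $\mathbb E\tau_j^2=O(1/n)$ for $j\ne1$. The term $j=1$ in Lemma 1 is bounded. Hence the gain is at least $c_0\sqrt n$ for all $n\ge n_0$, for suitable positive constants $c_0,n_0$.

**Lower bound for $k$ agents.** Let $n\ge n_0$ and $k'=\min\{k,\lfloor n/n_0\rfloor\}\ge k/(2n_0)$. Split the agents into $k'$ groups, each of size at least $\lfloor n/k'\rfloor\ge n_0$. Let one member of each group apply the quorum rule within that group. The menu is a product, so the gains add. Their total is at least $k'c_0\sqrt{\lfloor n/k'\rfloor}=\Omega(\sqrt{kn})$. □

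In particular, a bonus for unconditional waiting must be of order $\sqrt n$ per agent to restore equilibrium, although each agent's own action has fixed stakes.

## 7 DISCUSSION

**Implications for Design.** The additive guarantee of [1] depends on the switches being independent, as well as on the utilities being additive. A designer who relies on it needs a way to stop an agent's switch from depending on the state of its peers. The commitments studied here benefit the human if the agents' beliefs are correct. They also remove options that she would need if those beliefs were wrong.

**Outcomes Versus Commands.** Following [1], our human chooses among distinct outcomes. She might instead apply softmax to all $2^n$ switch settings, scoring each by the outcome it produces. Outcomes then carry multiplicities, and Lemma 1 holds with the same proof.

Stability still fails for every fixed Gaussian belief with $\mu\ne0$. For $\mu>0$, let $\mathbf A_1$ act if all others run, and wait otherwise. Then $Z=1+m_1\prod_{l>1}p_l$, so $\tau_1=\prod_{l>1}p_l$. For $j>1$, we have $\tau_j=t_j/(2+t_j)$ with $t_j=m_1\prod_{l\ne1,j}p_l$. Since $\mathbb Et_j>0$, $\tau_j\ge(t_j-t_j^2)/2$, and $|\tau_j|\le|t_j|$, the gain is at least
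$$
a(\mathbb Ep)^{n-1}-O(n)\,(\mathbb E[p^2])^{n-2},
$$
which is positive for large $n$. We have not determined the exact threshold in this variant.

**Large Coalitions and Richer Beliefs.** When $\sigma/\beta$ is large, Theorem 2 places the threshold for $n$-stability between two exponentials in $n$, but does not show that their rates agree. Whether Corollary 1 covers $k=n$ for all parameters remains open. Our results also assume independent utilities and a human who knows the commitments. Correlated beliefs and hidden commitments would need a different analysis.

## A OMITTED PROOFS

### A.1 Proof of Lemma 1

By (1), $P_u(x_j=1\mid M)=p_j(1+\tau_j)/(1+\tau_jm_j)$. Since $dm_j/du_j=(1-m_j^2)/2$, we obtain
$$
P_u(x_j=1\mid M)-p_j=\frac{1-m_j^2}2\cdot\frac{\tau_j}{1+\tau_jm_j}=\frac{\partial\ln Z}{\partial u_j}.\tag{10}
$$
Multiplying by $u_j$, summing over $j$, and taking expectations gives the first formula for $G(M)$. For the second, substitute
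$$
\frac{\tau}{1+\tau m}=\tau-\frac{\tau^2m}{1+\tau m}
$$
and integrate over $u_j$, which is independent of $\tau_j$.

Finally, $0\le um\le|u|$ and $0\le(1-m^2)/(1+\tau m)\le1+|m|\le2$. These give the bounds on $b$ and on the derivative. □

### A.2 Proof of Lemma 2

Let $q_1=\mathbb Ep$ and $q_0=1-q_1$. Define two weightings of the nonempty subsets of $\{0,1\}$ by
$$
\nu(\{0,1\})=\nu'(\{0,1\})=c,\qquad\nu(\{i\})=q_i-2c,\qquad\nu'(\{i\})=\lambda q_i-c.
$$
Since $q_i\ge q\ge2c$, we have $0\le\nu'\le\nu$. Extend both weightings multiplicatively to subcubes $Q=Q_1\times\dots\times Q_d$.

Two conditionally independent Bernoulli$(p)$ draws equal $(i,i)$ with probability $q_i-c$. They equal each of $(0,1)$ and $(1,0)$ with probability $c$. Taking products over coordinates, for all $x,x'\in\{0,1\}^d$,
$$
\sum_{Q\ni x,x'}\nu(Q)=\mathbb E[P_u(x)P_u(x')],\qquad\sum_{Q\ni x}\nu'(Q)=\lambda^d\,\mathbb E[P_u(x)].
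$$
By multilinearity, $w(p)=\sum_xw(x)P_u(x)$. The sum $W(Q)=\sum_{x\in Q}w(x)$ is an integer, so $W(Q)^2\ge|W(Q)|$. Hence
$$
\mathbb E[w(p)^2]=\sum_Q\nu(Q)W(Q)^2\ge\Big|\sum_Q\nu'(Q)W(Q)\Big|=\lambda^d\,|\mathbb Ew(p)|.\qquad\square
$$

### A.3 Proof of Lemma 3

The relative entropy of $P_u(\cdot\mid M)$ with respect to $P_u$ equals $Y$. Because $P_u$ is a product measure, this is at least the sum of the relative entropies of the marginals. Pinsker's inequality and (10) give
$$
Y\ge2\sum_j\big(P_u(x_j=1\mid M)-p_j\big)^2=2\|\nabla Y\|^2.
$$

Now let $M$ be available to $K$. For each state $z$ of the outsiders, fix a permitted state $s(z)$ of $K$. Then $Z\ge\sum_zP_u(x_{-K}=z)\,P_u(x_K=s(z))$. By Jensen's inequality,
$$
Y\le\sum_zP_u(x_{-K}=z)\,\big(-\ln P_u(x_K=s(z))\big).
$$
The two factors in each summand depend on disjoint coordinates of $u$, so they are independent. The second is a sum of $|K|$ terms of the form
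$$
\ln(1+e^{\pm u_l})=\ln2\pm u_l/2+\ln\cosh(u_l/2)\le\ln2\pm u_l/2+u_l^2/8.
$$
Taking expectations proves the bound. □

### A.4 Proof of Lemma 4

The density of $\mathcal N(\mu,\sigma^2)$ relative to $\mathcal N(0,\sigma^2)$ is $e^{\mu u/\sigma^2-\mu^2/(2\sigma^2)}$. Since $u(1-m^2)$ is odd,
$$
a=\tfrac12e^{-\mu^2/(2\sigma^2)}\,\mathbb E_0\big[u(1-m^2)\sinh(\mu u/\sigma^2)\big].
$$
This has the sign of $\mu$. The bounds on $a$ follow from $t\le\sinh t\le t+t^3e^t$ for $t\ge0$.

The integrand defining $b(\tau)$ is bounded by $|u|$, uniformly in $\tau$. By the same density formula, replacing $\mathbb E$ with $\mathbb E_0$ changes $b(\tau)$ by $O(\mu)$. Averaging over the sign of $u$ then gives
$$
b(\tau)=\tfrac12\,\mathbb E_0\!\left[\frac{um(1-m^2)}{1-\tau^2m^2}\right]+O(\mu).
$$
The bounds on $b$ follow from $0\le um\le|u|$ and
$$
0\le\frac{1-m^2}{1-\tau^2m^2}-(1-m^2)\le\tau^2.\qquad\square
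$$
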